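# After-State Learning for Energy Harvesting Cognitive Radio: No Discretization Floor and Sample Complexity Quadratic in the Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies offline learning of a sensing, probing, and transmitting policy in the single-channel model of Wu, Jiang, and Tellambura. The energy and fading laws are unknown, while the channel occupancy and detector statistics are known. The existing guarantee is asymptotic and bounds the loss by $2\gamma\xi/(1-\gamma)^2$, where $\gamma$ is the discount factor and $\xi$ is a discretization error. First, we bound the marginal value of stored energy independently of $\gamma$, the battery capacity, the occupancy transition probabilities, and the detector. We then give an algorithm whose loss tends to zero under the original moment assumption. If the harvested energy and the transmission reward have finite third moments, it learns an $\epsilon$-optimal policy with probability $1-\delta$ from $O\big((1-\gamma)^{-2}\epsilon^{-2}\ln(8/\delta)\big)$ independent samples. The constant depends only on the energy costs, moment bounds, and a mean recharge time. For learners of stationary policies, a lower bound shows that this order is optimal when $\gamma\ge1/2$ and $(1-\gamma)\epsilon$ and $\delta$ are small.**

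***Index Terms*—After-state, cognitive radio, energy harvesting, reinforcement learning, sample complexity.**

## I. Introduction

A secondary user (SU) that runs on harvested energy pays for three operations from one battery. It senses whether the primary channel is idle, probes the channel to measure its gain, and transmits. Energy therefore buys information as well as throughput, and the best way to spend it depends on energy and fading laws that are seldom known.

Wu, Jiang, and Tellambura [1] formulated this problem as a two-stage Markov decision process (MDP) and learned its after-state value function on a fixed set of clusters. Their main theorem proves convergence to a policy that loses at most $2\gamma\xi/(1-\gamma)^2$, where $\xi$ measures the variation of the optimal value within a cluster. This paper removes that floor and determines the order of the number of samples required.

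### A. Related Works

The relevant results fall into four groups.

*1) Control With Harvested Energy:* For a related sensing model with known statistics, [2] proves that the value function is monotone in the battery and convex in the belief. Regret bounds for power allocation with a finite battery state space are given in [3].

*2) Discretization:* The bounds of [1] are of the type introduced in [4]. Pessimistic aggregation saves a factor $1/(1-\gamma)$ in the loss [5], and [6] obtains a similar saving with optimistic learning. A floor proportional to the aggregation error remains in both. Approximation schemes for monotone dynamic programs [7] store the points at which a function crosses prescribed levels. Our table combines the ideas of [5] and [7].

*3) Sample Complexity:* For finite MDPs with known dynamics and observed i.i.d. exogenous inputs, Pla *et al.* [8] show that the minimax sample complexity is $\tilde\Theta((1-\gamma)^{-3}\epsilon^{-2})$. Finite-horizon problems with linear function approximation are treated in [9]. For weakly communicating finite MDPs, Zurek and Chen [10] obtain a quadratic dependence on the horizon $1/(1-\gamma)$, multiplied by the number of state-action pairs and by the span of the optimal bias. With a hidden state, span bounds such as that of [11] deteriorate as the hidden chain mixes more slowly.

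*4) Pessimistic Estimation:* We borrow the dominated empirical distribution from auction learning [12], [13]. We also use increasing subsolutions of the Bellman equation to turn value bounds into policy bounds, as in [8], [14].

### B. Motivations, Problem Statement and Contributions

These results do not settle the problem of [1]. Its state space is continuous, its rewards are unbounded, and its value function may jump at unknown battery levels. The span of that function can also be of order $1/(1-\gamma)$, in which case a span-based rate is again cubic.

We keep the model and the offline sampling setting of [1] and make the following contributions.

1) We prove that the marginal value of energy is at most a constant, determined by the energy costs and the mean reward, times a mean recharge time. The bound holds for every discount factor, battery capacity, occupancy chain, and detector (Theorem 1). This is the main new ingredient.
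2) We give an algorithm whose table adapts to the data and whose loss tends to zero under the moment assumption of [1]. With finite third moments, its sample complexity is quadratic in the horizon, with no logarithmic factor in the horizon or the accuracy. It does not depend on the battery capacity, the occupancy chain, or the detector (Theorem 2 and Corollary 1).
3) We prove a lower bound of the same order in the horizon, the accuracy, and the confidence level, for learners that output a stationary policy (Theorem 3).

*Notation convention:* $\|\cdot\|$ is the supremum norm, $\|X\|_k=(\mathbb E|X|^k)^{1/k}$, $x^+=\max\{x,0\}$, $x^-=(-x)^+$, and $1/0=\infty$.

## II. System Model

We recall the model of [1]. The channel state $C_t\in\{0,1\}$, with $1$ meaning idle, is a hidden Markov chain with known transition probabilities $p_{ij}$. Put
$$\lambda=p_{11}-p_{01},\qquad \kappa=1-|\lambda|.$$
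The SU keeps a belief $p$ that the channel is idle. Each slot begins with an energy arrival $E_H\ge0$, which is stored in a battery of capacity $B$. The channel gain is $H\ge0$. Arrivals and gains are i.i.d. across slots, with unknown laws that may have atoms. Arrivals, gains, occupancy, and detector noise are mutually independent.

*Sensing and Probing Steps:* The SU stays silent (action 00), senses only (action 10), or senses and then probes if the detector reports an idle channel (action 11). The detector reports idle with probability $p_O$ if $C_t=1$ and $p_M$ if $C_t=0$. Both probabilities are known. Sensing costs $e_S$, probing costs $e_P$, and $c=e_S+e_P>0$. A probe reveals $C_t$ and, if $C_t=1$, the gain.

*Transmitting Step:* After a successful probe, the SU chooses an energy $e$ from a finite set $\mathbf E_T\subset[0,B]$ that contains $0$ and has largest element $e_M>0$. If the battery covers $e$, the reward is $r(e,h)=r_0\log_2(1+eh/N_0)$, with constants $r_0,N_0>0$. Let $R=r(e_M,H)$. The following is the assumption of [1].

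*Assumption 1:* $\mathbb E[R]\le L_1$ and $\mathbb E[R^2]\le L_2$ for positive constants $L_1,L_2$.

Two further quantities appear in our bounds. Let $\rho=1+\lceil e_M/c\rceil\ge2$, so that a slot consumes at most $\rho c$. The *mean recharge time* $\tau_E$ is the expected number of arrivals needed for their sum to reach $u=(\rho+1)c$. Wald's identity gives $\tau_E\le 2u/\mathbb E[\min\{E_H,u\}]$, which is finite unless $E_H=0$ almost surely.

## III. After-State Formulation

### A. Bellman Operator

An after-state is either a pair $(b,p)$, taken just before an arrival, or a battery level $b$, taken just after a successful probe. Let $\mathbb D$ be the set of after-states. The belief updates use
$$\psi(p)=p_{01}+\lambda p,\quad G_1=pp_O+(1-p)p_M,\quad G_2=\frac{p(1-p_O)}{1-G_1},\quad G_3=\frac{pp_O}{G_1},$$
where $0/0$ is read as $p$. Let $y$ be the battery level after the arrival, and put $y_1=(y-e_S)^+$ and $y_2=(y-c)^+$. For a bounded Borel function $J$ on $\mathbb D$, define
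$$\begin{aligned}
Q_J^{00}(y,p)&=J(y,\psi(p)),\\
Q_J^{10}(y,p)&=(1-G_1)J(y_1,\psi(G_2))+G_1J(y_1,\psi(G_3)),\\
Q_J^{11}(y,p)&=(1-G_1)J(y_1,\psi(G_2))+(1-p)p_MJ(y_2,p_{01})+pp_OJ(y_2),
\end{aligned}\tag{1}$$
$$W_J(y,p)=\max_{a\in\mathbb A(y)}Q^a_J(y,p),\qquad U_J(b,h)=\max_{e\in\mathbf E_T,\,e\le b}\{r(e,h)+J(b-e,p_{11})\}.\tag{2}$$
The set $\mathbb A(y)$ may contain all three actions, as in the equations of [1]. Alternatively, it may require $y\ge e_S$ for action 10 and $y\ge c$ for action 11. All our results hold under either convention. Levels $e>b$ are omitted because level $0$ is at least as good.

With a discount factor $\gamma\in(0,1)$ per stage, the Bellman operator is
$$(TJ)(b,p)=\gamma\,\mathbb E[W_J(\min\{b+E_H,B\},p)],\qquad (TJ)(b)=\gamma\,\mathbb E[U_J(b,H)].\tag{3}$$
A *stationary policy* $\pi$ is a deterministic Borel map from the states $(b,p,E_H)$ and $(b,H)$ to actions. Replacing the maxima in (2) by its choices gives an operator $T^\pi$. Both operators are order-preserving $\gamma$-contractions. Their fixed points are the optimal value $J^*$ and the policy value $J^\pi$, and a policy that is greedy for $J^*$ is optimal [1]. We call $\|J^*-J^\pi\|$ the *loss* of $\pi$, and write $W^*=W_{J^*}$ and $U^*=U_{J^*}$.

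Let $\mathbb M$ be the set of bounded, nonnegative Borel functions on $\mathbb D$ that are nondecreasing in the battery level. For $J\in\mathbb M$, the function $W_J$ is nondecreasing in $y$, and $U_J$ is nondecreasing in both arguments. Hence $T$ maps $\mathbb M$ into itself, and $J^*\in\mathbb M$.

### B. The Existing Guarantee

In [1], $\mathbb D$ is split into finitely many clusters, and $\xi$ is the largest deviation of $J^*$ from its value at the cluster's representative. Under conditions on the step sizes, [1, Theorem 3] shows that the iterates converge almost surely to a function $J_\infty$, with greedy policy $\pi_\infty$, such that
$$\|J^*-J_\infty\|\le\frac{\xi}{1-\gamma},\qquad \|J^*-J^{\pi_\infty}\|\le\frac{2\gamma\xi}{(1-\gamma)^2}.\tag{4}$$

*Remark 1:* No clustering fixed in advance makes $\xi$ small for all energy laws. Take $p_{01}=p_{11}=p_O=1$, $\mathbf E_T=\{0,e_M\}$, $B=c+e_M$, a constant $R>0$, and constant arrivals $E_H=z\in(B/2,B)$. Only a full battery supports a transmission. With $F=W^*(B,1)$, we have $J^*(b,1)=\gamma F$ for $b\ge B-z$ and $J^*(b,1)=\gamma^2F$ otherwise, where $F=\gamma(R+\gamma^2F)$. The jump at $B-z$ is therefore $\gamma^2R/(1+\gamma+\gamma^2)$. Any finite clustering puts two points $(b,1)$ and $(b',1)$ with $0<b<b'<B/2$ in one cluster. The choice $z=B-b'$ then gives $\xi\ge\gamma^2R/6$.

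## IV. Structure of the After-State Value Function

An error in the energy law affects (3) through the increments of $W^*$ in the battery level. We therefore define the *marginal value of energy*
$$\Lambda=\sup\{W^*(y',p)-W^*(y,p):\ 0\le y\le y'\le\min\{y+c,B\},\ p\in[0,1]\}.\tag{5}$$

*Theorem 1:* Given Assumption 1, the following hold.

i) $|J^*(b,p)-J^*(b,q)|\le M_0|p-q|$, where $M_0=L_1\min\{190\rho/\kappa,\ 1/(1-\gamma)\}$.

ii) $\sup J^*-\inf J^*\le S_0$, where $S_0=L_1\min\{B/c+200\rho/\kappa,\ 1/(1-\gamma)\}$.

iii) $\Lambda\le 600\,\rho L_1\min\{\tau_E,\ 1/\kappa\}$.

*Proof:* See Appendix A. ■

*Remark 2:* Statement (iii) does not follow from a span bound. If the channel never changes state, then $J^*(b,0)=0$, while $J^*(b,1)$ can be of order $1/(1-\gamma)$. Direct imitation also fails: an SU with less energy must skip an observation, and it then no longer knows what the richer SU would do. We instead let the poorer SU wait until it has recharged. An even number $k$ of silent slots moves the belief by at most $k\kappa$, while the slope in (i) is $O(1/\kappa)$. The dependence on $\kappa$ cancels in the product.

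## V. Reinforcement Learning Algorithm

This section describes the discretization and the algorithm, and then gives upper and lower bounds on the loss.

### A. Adaptive After-State Discretization

We call an order-preserving map $\Pi:\mathbb M\to\mathbb M$ a *quantizer of accuracy* $\zeta$ if $\Pi f\le f$ and, for every constant $x\ge0$,
$$f\ge J^*-x\quad\Longrightarrow\quad \Pi f\ge J^*-x-\zeta .$$

*1) Fixed Grid:* On a rectangular grid, such as the one used in [1], replace $f$ by its infimum over each cell. This quantizer has accuracy $2\xi$.

*2) Threshold Table:* Split $[0,1]$ into $m$ equal intervals, and let $I(p)$ be the one containing $p$. For a step $\eta>0$ and an integer $N$, put
$$(\Pi f)(b,p)=\eta\left\lfloor \frac1\eta\min\Big\{\inf_{q\in I(p)}f(b,q),\ \inf_{\mathbb D}f+N\eta\Big\}\right\rfloor.\tag{6}$$
Define $(\Pi f)(b)$ in the same way, with $f(b)$ as the first term of the minimum. Given $\zeta>0$, choose
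$$\eta=\zeta/2,\qquad m=\lceil2M_0/\zeta\rceil,\qquad N=\lceil 2S_0/\zeta\rceil.\tag{7}$$
The only information about the unknown laws used here is the bound $L_1$.

The map (6) preserves order and $\mathbb M$, and $\Pi f\le f$. Suppose that $f\ge J^*-x$. By Theorem 1(i) and (ii), both terms of the minimum are at least $J^*-x-\zeta/2$. Rounding loses at most $\zeta/2$. Thus the accuracy is $\zeta$ for all laws satisfying Assumption 1.

The function $\Pi f$ consists of $m+1$ nondecreasing functions of $b$, with values among $N+1$ consecutive multiples of $\eta$. We store the lowest value and the at most $(m+1)N$ battery thresholds at which the higher values are reached.

### B. Learning the Policy From Data Samples

The learner receives $n_E$ i.i.d. samples of $E_H$, $n_H$ i.i.d. samples of $H$, and a confidence parameter $\delta\in(0,1)$. For $u\in(0,1]$, put
$$w_n(u)=\sqrt{\frac{6u}{n}\ln\frac{8}{u\delta}},\qquad s_n(u)=(u-2w_n(u))^+,\tag{8}$$
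with $w_n(0)=s_n(0)=0$. The function $w_n$ increases and $w_n(u)/u$ decreases, so $s_n$ is nondecreasing. Given $n$ samples of a variable $X\ge0$, define $\hat X\ge0$ by
$$\Pr\{\hat X>x\}=s_n(\text{fraction of samples exceeding }x),\qquad x\ge0.\tag{9}$$
This law is supported on the samples and $0$. Let $\hat T$ be the operator (3) with $\hat E_H$ and $\hat H$ in place of $E_H$ and $H$.

> **Algorithm 1: Pessimistic After-State Learning.**
> 1. Construct the laws of $\hat E_H$ and $\hat H$ by (9).
> 2. Set $J_0=0$, and iterate $J_{l+1}=\Pi\hat TJ_l$.
> 3. After $l$ iterations, output $J_l$ and the policy $\pi_l$ that attains the maxima in (2) for $J=J_l$, with ties broken in a fixed order.

*Complexity Analysis:* With the threshold table, induction shows that $\hat TJ_l$ is a right-continuous step function of $b$. Each jump lies at a stored threshold or $0$, plus an action cost, minus an energy sample or $0$. For fixed $b$, the function $\hat TJ_l(b,\cdot)$ is piecewise affine with $O(mn_E)$ pieces, because the belief updates are linear-fractional and the weights in (1) are affine. Hence (6) can be evaluated exactly. One iteration takes a number of arithmetic operations, comparisons, roundings, and reward evaluations that is polynomial in $m,N,n_E,n_H$, and $|\mathbf E_T|$.

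### C. Performance Bounds

For a random variable $Z\ge0$, define
$$\mathcal E_n(Z)=\int_0^\infty\min\big\{\Pr\{Z>z\},\ 3w_n(\Pr\{Z>z\})\big\}\,dz.\tag{10}$$
This functional is monotone and positively homogeneous in $Z$. Appendix B shows that
$$\mathcal E_n(Z)\le\frac1{\sqrt n}\min\Big\{37\|Z\|_3\sqrt{\ln(8/\delta)},\ \ 5\|Z\|_2\ln^{3/2}(8n/\delta)\Big\}.\tag{11}$$
Let $Y=\lceil\min\{E_H,B\}/c\rceil$ and $\mu=\max\{\Lambda\,\mathcal E_{n_E}(Y),\ \mathcal E_{n_H}(R)\}$.

*Theorem 2:* Given Assumption 1, run Algorithm 1 with a quantizer of accuracy $\zeta$. With probability at least $1-\delta$, the following hold for all $l\ge0$:

i) $J_l\le J_{l+1}$ and $J_l\le J^{\pi_l}\le J^*$;

ii) $\displaystyle\|J^*-J_l\|\le\frac{\mu+\zeta+\gamma^lL_1}{1-\gamma}$;

iii) $\displaystyle\|J^*-J^{\pi_l}\|\le\frac{\mu+\zeta+\gamma^lL_1}{1-\gamma}$.

*Proof:* See Appendix B. ■

*Corollary 1:* Given Assumption 1, use the threshold table (6), (7).

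a) Take $n_E=n_H=l=n\ge2$, $\delta=n^{-2}$, and $\zeta=n^{-1/2}$. For each fixed system, the value error and the loss are almost surely $O(n^{-1/2}\ln^{3/2}n)$ as $n\to\infty$.

b) Suppose that $E_H$ and $R$ have finite third moments and $\Pr\{E_H>0\}>0$. Let
$$\Sigma=\max\big\{600\rho L_1\tau_E(1+\|E_H\|_3/c),\ \|R\|_3\big\}.$$
Given $\epsilon>0$, take $\zeta=(1-\gamma)\epsilon/3$, $l\ge(1-\gamma)^{-1}\ln(L_1/\zeta)$, and
$$\min\{n_E,n_H\}\ge\frac{(111\,\Sigma)^2}{(1-\gamma)^2\epsilon^2}\ln\frac8\delta.\tag{12}$$
Then, with probability at least $1-\delta$, the value error and the loss are at most $\epsilon$.

*Proof:* For (a), note that $Y$ is bounded and $\Lambda\le\|J^*\|$. Apply the second bound in (11) and the Borel–Cantelli lemma. For (b), Theorem 1(iii) and the first bound in (11) give $\mu\le\zeta$, and the choice of $l$ gives $\gamma^lL_1\le\zeta$. ■

*Remark 3:* On a fixed grid, the limiting loss bound is $2\xi/(1-\gamma)$, which is the saving over (4) that [5] suggests. The threshold table removes the floor, including for the laws of Remark 1. Statement (i) adds that the learned table is a lower bound on the true value of the learned policy.

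*Remark 4:* The constant $\Sigma$ does not involve $\gamma$, $B$, $p_{ij}$, $p_O$, or $p_M$. Thus a fixed number of samples achieves a given per-stage loss $(1-\gamma)\epsilon$, however long the horizon, large the battery, or persistent the primary traffic. The Weibull and Rayleigh laws simulated in [1] satisfy the moment conditions. The cubic lower bound of [8] concerns general exogenous MDPs, so it does not conflict with (12).

### D. Optimality of the Rate

*Theorem 3:* Consider the system with $p_{01}=p_{11}=p_O=1$, $p_M=0$, $e_S=e_P=1$, $\mathbf E_T=\{0,1,4\}$, $B=6$, and $r_0=N_0=1$. There is an absolute constant $c_0>0$ with the following property. Let $\gamma\in[1/2,1)$ and $\delta\in(0,1/16]$, and let any possibly randomized learner map the samples to a stationary policy $\pi$. Then there are two-point laws with $E_H\le6$, $\tau_E\le8$, and $R\le1/c_0$ under which, with probability at least $\delta$,
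$$\|J^*-J^\pi\|\ge\frac{c_0}{1-\gamma}\min\left\{1,\sqrt{\frac{\ln(1/\delta)}{\min\{n_E,n_H\}}}\right\}.$$

*Proof:* See Appendix C. ■

*Remark 5:* On these instances, $\Sigma$ can be taken to be an absolute constant. Hence, when $(1-\gamma)\epsilon$ and $\delta$ are small, (12) has the optimal order in $\gamma$, $\epsilon$, and $\delta$ for each type of sample.

### E. Estimated Occupancy Statistics

The proof of Theorem 1 also controls the effect of an inexact transition matrix.

*Corollary 2:* Given Assumption 1, let $\kappa>0$ and let $\tilde p_{ij}$ be transition probabilities with $|\tilde p_{ij}-p_{ij}|\le\Delta\le\kappa/4$. Let $\pi$ be a stationary policy with loss at most $\epsilon$ in the model with probabilities $\tilde p_{ij}$. Run $\pi$, with that model's belief updates, on the true channel. From any $(b,p)$ with a correct initial belief $p$, its value is at least
$$J^*(b,p)-\epsilon-\frac{\Delta}{1-\gamma}\Big(4\epsilon+\frac{570\rho L_1}{\kappa}\Big).$$

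*Proof:* See Appendix D. ■

## VI. Conclusions

This paper bounded the marginal value of energy uniformly in the horizon, the battery capacity, and the primary traffic. Combined with pessimistic learning on an adaptive table, the bound removes the error floor of [1]. Under third-moment conditions, it gives a sample complexity of optimal order in the horizon, the accuracy, and the confidence level.

Unlike the method of [1], the algorithm stores its samples, and we have not analyzed online operation. The numerical constants are not optimized. We also do not know whether the factor $\min\{\tau_E,1/\kappa\}$ in Theorem 1 is necessary.

## Appendix A
## Proof of Theorem 1

### A. Preliminary Bounds

Write $L=L_1$, $x_1=\sup J^*(b,p)$, and $x_2=\sup J^*(b)$. By (3), $x_1\le\gamma\max\{x_1,x_2\}$ and $x_2\le\gamma(L+x_1)$. Hence $x_1\le\gamma x_2$ and $\|J^*\|\le L/(1-\gamma^2)$. For every integer $t\ge0$, it follows that
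$$(1-\gamma^{t})\|J^*\|\le(1-\gamma^{2t})\|J^*\|\le tL.\tag{13}$$
Silence is always allowed and arrivals are nonnegative, so
$$W^*(y,p)\ge J^*(y,\psi(p)),\qquad J^*(b,p)\ge\gamma W^*(b,p).\tag{14}$$
Monotonicity gives $\gamma J^*(b,p_{11})\le J^*(b)\le L+J^*(b,p_{11})$. Thus
$$|J^*(b)-J^*(b,p_{11})|\le L.\tag{15}$$

We use the standard linear representation of values in a partially observed MDP [15]. Fix a stationary policy $\pi$. Let $\alpha_i(b,p)$ be its value when it starts from $(b,p)$ and updates its belief as in (1), while the true initial channel state is $i$. The belief $p$ may be arbitrarily wrong. This procedure is a causal policy under any true prior $q$, so
$$J^\pi(b,p)=p\alpha_1(b,p)+(1-p)\alpha_0(b,p),\qquad J^*(b,q)\ge q\alpha_1(b,p)+(1-q)\alpha_0(b,p).\tag{16}$$
In particular, $0\le\alpha_i(b,p)\le J^*(b,i)$. Taking $\pi$ optimal shows that $J^*(b,\cdot)$ is convex, with Lipschitz constant at most $\|\alpha_1-\alpha_0\|$. This proves the bounds $L/(1-\gamma)$ in (i) and (ii).

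In Parts B and C, assume $\kappa>0$. Let $\bar p$ be the fixed point of $\psi$, so that $\psi^t(p)=\bar p+\lambda^t(p-\bar p)$. Put $\Phi(b)=\max_pJ^*(b,p)$. Define $\sigma(i)=i$ if $\lambda\ge0$, and $\sigma(i)=1-i$ otherwise.

### B. Comparison With the Stationary Belief

*Lemma 1:* If $k\ge0$ is an integer and $b'\le b+kc$, then
$$\Phi(b')\le J^*(b,\bar p)+2L/\kappa+kL.$$

*Proof:* For $i\in\{0,1\}$, we can write $\psi(i)=a_i\sigma(i)+(1-a_i)\bar p$ with $a_i\in[0,1]$ and $a_ia_{\sigma(i)}=\lambda^2$. If $\lambda\ge0$, take $a_i=\lambda$. If $\lambda<0$, then $0<\bar p<1$, and we take $a_1=|\lambda|(1-\bar p)/\bar p$ and $a_0=|\lambda|\bar p/(1-\bar p)$. These are at most $1$ because $\psi(i)\in[0,1]$.

Let $u_i=\sup_b(J^*(b,i)-J^*(b,\bar p))^+$. Observations do not change the belief $p=i$, so (1) and (15) give $W^*(y,i)\le L+J^*(y,\psi(i))$. Also $W^*(y,\bar p)\ge J^*(y,\bar p)$. By (3) and convexity,
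$$u_i\le L+a_iu_{\sigma(i)}\le2L+\lambda^2u_i.$$
Thus $u_i\le2L/\kappa$.

Now let $D_k=\sup\{\Phi(b')-J^*(b,\bar p):b'\le b+kc\}\ge0$. Convexity and monotonicity give $D_0\le2L/\kappa$. For $k\ge1$, give both batteries the same arrival. The resulting levels satisfy $y'\le y+kc$.

At $(y',p)$, each outcome in (1) without a probe has value at most $J^*(y,\bar p)+D_k$. An outcome with a probe leaves at most $y+(k-1)c$ in the battery. By (15), its value is at most $J^*(y,\bar p)+D_{k-1}+L$. Since $W^*(y,\bar p)\ge J^*(y,\bar p)$, we obtain
$$D_k\le\gamma\max\{D_k,\ D_{k-1}+L\}.$$
Hence $D_k\le D_{k-1}+L$, which proves the lemma. ■

### C. Proof of Statements (i) and (ii)

Let $(b_t,p_t)$ be the after-state held by the SU at the start of slot $t$. Put $z_t=1/p_t$ if $C_t=1$, and $z_t=1/(1-p_t)$ if $C_t=0$. The next lemma shows that a wrong belief recovers, with constant probability, within $O(1/\kappa)$ slots.

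*Lemma 2:* For any stationary policy and any $(b_0,p_0,C_0)$, there are an integer $t\le4/\kappa$ and an event $A$ such that $\Pr(A)\ge1/20$ and $\mathbb E[z_t\mid A]\le4$.

*Proof:* Suppose first that $\kappa\ge1/2$. Since $\sum_j\min_ip_{ij}=\kappa$, some $j$ has $p_{0j},p_{1j}\ge1/4$. Take $t=1$ and $A=\{C_1=j\}$. Then $\Pr(A)\ge1/4$, and $z_1\le4$ on $A$.

Now let $\kappa<1/2$. Let $k$ be the least positive even integer with $x:=\lambda^k\le1/2$. Then $|\lambda|^{k-2}>1/2$, so $x\ge1/8$ and $k\le2+(\ln2)/\kappa\le2/\kappa$. Let $j$ be a state of stationary probability $\nu\ge1/2$. Take $t=2k$ and
$$A=\{C_k=j,\ \text{and } C_{s+1}=\sigma(C_s)\text{ for }k\le s<2k\}.$$
We have $\Pr\{C_k=j\}\ge(1-x)\nu$ and $p_{i,\sigma(i)}=|\lambda|+p_{1-i,\sigma(i)}\ge|\lambda|$. Therefore $\Pr(A)\ge x(1-x)/2\ge7/128>1/20$.

Condition on $A$. This fixes $C_k,\dots,C_{2k}$ and leaves the detector noise unchanged. Consider a slot $s\in[k,2k)$ with $C_s=i$. Let $P$ be the SU's current belief vector, and let $K(o\mid\cdot)$ be the law of the sensing and probing outcome under the chosen action. Let $z'_s$ be the reciprocal of the posterior weight on $i$. If $P(i)>0$, Bayes' rule shows that the mean of $z'_s$, given the past and the action, is
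$$\sum_{o:K(o|i)>0}K(o|i)\,\frac{P(0)K(o|0)+P(1)K(o|1)}{P(i)K(o|i)}\le\frac1{P(i)}=z_s.$$
The same bound is trivial if $P(i)=0$. The prediction step then gives
$$z_{s+1}=f_i(z'_s),\qquad f_i(z)=\frac{1}{p_{1-i,\sigma(i)}+|\lambda|/z}.$$
The function $f_i$ is nondecreasing and concave, and we extend it to $z=\infty$ by its limit. Jensen's inequality yields $\mathbb E[z_{s+1}\mid A]\le f_i(\mathbb E[z_s\mid A])$.

Iterate this from $\mathbb E[z_k\mid A]\le\infty$. The composed maps describe $k$ prediction steps without observations, starting from weight zero on $j$. Since $k$ is even, $C_{2k}=j$, and the resulting weight on $j$ is $(1-x)\nu\ge1/4$. ■

*Lemma 3:* If $\pi$ has loss at most $\epsilon$, then $\|\alpha_1-\alpha_0\|\le190\rho L/\kappa+4\epsilon$.

*Proof:* Put
$$g_i(b,p)=\Phi(b)-\alpha_i(b,p)\ge0,\qquad M_\pi=\max_i\|g_i\|<\infty,\qquad S=\sup_{b,p}\,[\Phi(b)-J^*(b,p)].$$
Then $\|\alpha_1-\alpha_0\|\le M_\pi$. By (16), $pg_1+(1-p)g_0\le S+\epsilon$. Hence $g_{C_t}(b_t,p_t)\le(S+\epsilon)z_t$ whenever $z_t<\infty$.

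Start from $(b,p)$ with $C_0=i$, and take $t$ and $A$ from Lemma 2. Rewards are nonnegative and a slot has at most two stages. The Markov property and (13) give
$$\alpha_i(b,p)\ge\gamma^{2t}\,\mathbb E[\alpha_{C_t}(b_t,p_t)]\ge\mathbb E[\alpha_{C_t}(b_t,p_t)]-tL.$$
Since $b\le b_t+t\rho c$, Lemma 1 gives $\Phi(b)\le\Phi(b_t)+2L/\kappa+t\rho L$. Using $t\le4/\kappa$ and $\rho\ge2$, we obtain
$$g_i(b,p)\le\frac{7\rho L}\kappa+\mathbb E[g_{C_t}(b_t,p_t)]\le\frac{7\rho L}\kappa+4(S+\epsilon)\Pr(A)+M_\pi(1-\Pr(A)).$$
If $M_\pi>4(S+\epsilon)$, we may replace $\Pr(A)$ by $1/20$ and take the supremum on the left. In either case,
$$M_\pi\le4(S+\epsilon)+140\rho L/\kappa.\tag{17}$$

It remains to bound $S$. Let $M$ be $M_\pi$ for an optimal policy, so that $J^*(b,\cdot)$ is $M$-Lipschitz. Put $k=\lceil3/\kappa\rceil\le4/\kappa$, so that $|\lambda|^k\le1/20$. By (14) and (13),
$$J^*(b,p)\ge\gamma^kJ^*(b,\psi^k(p))\ge J^*(b,\bar p)-M/20-4L/\kappa.$$
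With Lemma 1, this gives $S\le3\rho L/\kappa+M/20$. Substituting into (17) with $\epsilon=0$ gives $M\le190\rho L/\kappa$, and so $S\le12.5\rho L/\kappa$. A second use of (17) proves the lemma. ■

Statement (i) follows from Lemma 3 with $\epsilon=0$. By Lemma 1 and (i), every value $J^*(b,p)$ lies between $\Phi(0)-190\rho L/\kappa$ and $\Phi(0)+2L/\kappa+L\lceil B/c\rceil$. By (15), the values $J^*(b)$ widen this range by at most $2L$. This proves (ii).

### D. Proof of Statement (iii)

First let $\kappa>0$ and $y'\le y+c$. By (15) and Lemma 1,
$$W^*(y',p)\le L+\Phi(y')\le\Phi(y)+2L+2L/\kappa.$$
By (14) and (i), $W^*(y,p)\ge\Phi(y)-190\rho L/\kappa$. Hence $\Lambda\le600\rho L/\kappa$.

Now allow any $\kappa\in[0,1]$, and assume $\tau_E<\infty$. For even $k$, we have $|\psi^k(p)-p|\le k\kappa$. This includes the case $\kappa=0$, where $\psi^2$ is the identity. Statement (i) and (13) give
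$$\gamma^kJ^*(b,\psi^k(p))\ge J^*(b,p)-191\rho Lk\qquad(k\text{ even}).\tag{18}$$

Consider a pair $y\le y'$ in (5). If $y\ge\rho c$, all three actions are available at both levels, and so are all transmit levels after a probe. The same choices therefore lead, with the same probabilities and rewards, to next-slot after-states whose battery levels differ by at most $c$. By (3), their values differ by at most $\gamma\Lambda$. Thus $W^*(y',p)-W^*(y,p)\le\gamma\Lambda$.

If $y<\rho c$, then $y'\le y_0:=\min\{B,(\rho+1)c\}$, and the difference is at most
$$Z:=\sup_p\,[W^*(y_0,p)-W^*(0,p)].$$
Consequently $\Lambda\le\max\{\gamma\Lambda,Z\}$, and so $\Lambda\le Z$.

To bound $Z$, let an SU start empty and stay silent, and let $b_t$ be its battery level after $t$ arrivals. By (3) and (14), $\gamma^tJ^*(b_t,\psi^{t+1}(p))$ is a bounded supermartingale. Let $t_*$ be the first odd $t$ at which the sum of the arrivals is at least $(\rho+1)c$. Then $b_{t_*}\ge y_0$ and $\mathbb E[t_*]\le\tau_E+1$. By (14), optional stopping, and (18),
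$$W^*(0,p)\ge J^*(0,\psi(p))\ge\mathbb E\big[\gamma^{t_*+1}J^*(y_0,\psi^{t_*+1}(p))\big]\ge J^*(y_0,p)-191\rho L(\tau_E+2).$$
Finally, (14) and (13) give $W^*(y_0,p)\le J^*(y_0,p)+L$. Since $\tau_E\ge1$, we conclude that $Z\le600\rho L\tau_E$. ■

## Appendix B
## Proof of Theorem 2

### A. The Dominated Empirical Law

*Lemma 4:* Let $\hat X$ be constructed by (9) from $n$ i.i.d. samples of $X$. With probability at least $1-\delta/2$, every nondecreasing $f$ with $f(0)=0$ and $\mathbb E[f(X)]<\infty$ satisfies
$$0\le\mathbb E[f(X)]-\mathbb E[f(\hat X)]\le\mathcal E_n(f(X)).$$

*Proof:* Write $w=w_n$ and $s=s_n$. Generate the samples from independent uniform variables $V_i$, so that $X_i>x$ exactly when $V_i<\Pr\{X>x\}$. Let $\Gamma(u)$ be the fraction of the $V_i$ below $u$. The process $\Gamma(u)/u$ is a reverse martingale. Doob's inequality and the binomial Chernoff bound give the classical estimate (see [16])
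$$\Pr\Big\{\sup_{v\le u\le1}|\Gamma(u)/u-1|>\theta\Big\}\le2e^{-nv\theta^2/3},\qquad 0<\theta\le1.$$
Apply it with $v=2^{-k}$ and $\theta_k^2=3\cdot2^k\ln(2^{k+2}/\delta)/n$, for each $k\ge1$ with $\theta_k\le1$. The failure probabilities sum to at most $\delta/2$. For $u\in[2^{-k},2^{1-k}]$, we have $\theta_k\le w(u)/u$. Hence, outside the failure event,
$$|\Gamma(u)-u|\le w(u)\quad\text{whenever } w(u)\le u.\tag{19}$$

We claim that (19) implies
$$0\le u-s(\Gamma(u))\le\min\{u,3w(u)\},\qquad u\in[0,1].\tag{20}$$
If $w(1)>1$, then $w(u)\ge u$ and $s(u)=0$ for all $u$, and (20) is immediate. Otherwise, let $u_0\in(0,1]$ solve $w(u_0)=u_0$.

If $u<u_0$, then $\Gamma(u)\le\Gamma(u_0)\le2u_0$. The function $s$ vanishes up to $2u_0$, because $w(v)\ge\min\{v,u_0\}$. Since also $u\le w(u)$, (20) holds.

If $u\ge u_0$, then (19) applies. When $\Gamma(u)>u$, we have $s(\Gamma(u))\le(\Gamma(u)-2w(u))^+\le u$. When $\Gamma(u)\le u$, the bound $s(\Gamma(u))\le u$ is clear. Moreover,
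$$s(\Gamma(u))\ge s(\min\{\Gamma(u),u\})\ge u-3w(u).$$
This proves (20).

Apply (20) with $u=\Pr\{X>x\}$. By continuity of $w$, the resulting comparison of the two laws extends to the sets $[x,\infty)$ with $x>0$. It therefore covers every set $\{f>z\}$ with $z\ge0$. Integration over $z$ proves the lemma. ■

*Proof of (11):* Suppose that $\|Z\|_3=1$, so that $\Pr\{Z>z\}\le z^{-3}$. With $\ell=\ln(8/\delta)>2$,
$$\mathcal E_n(Z)\le3\sqrt{6\ell/n}\,\Big(1+\int_1^\infty z^{-3/2}\sqrt{1+1.5\ln z}\,dz\Big).$$
Jensen's inequality for the density $\frac12z^{-3/2}$ bounds the integral by $4$, and $15\sqrt6<37$.

Suppose instead that $\|Z\|_2=1$, and put $\ell'=\ln(8n/\delta)\ge2+\ln n$. Splitting (10) at $1$ and $\sqrt n$, and using $\Pr\{Z>z\}\le z^{-2}$, gives
$$\mathcal E_n(Z)\le3\sqrt{6\ell'/n}\,\big(1+\tfrac12\ln n\big)+n^{-1/2}\le5(\ell')^{3/2}n^{-1/2}.$$
Homogeneity completes the proof. ■

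From now on, we work on the event where Lemma 4 holds for both $E_H$ and $H$. It has probability at least $1-\delta$.

### B. Proof of Statement (i)

For $J\in\mathbb M$, the integrands in (3) are nondecreasing in $E_H$ and $H$. Lemma 4 therefore gives $\hat TJ\le TJ$ for all $J\in\mathbb M$ at once, including functions that depend on the samples.

The map $\Pi\hat T$ preserves order and $\mathbb M$, and $J_1\ge0=J_0$. Thus the iterates are nondecreasing, and
$$J_l\le J_{l+1}\le\hat TJ_l\le TJ_l=T^{\pi_l}J_l.$$
Repeated application of $T^{\pi_l}$ gives $J_l\le J^{\pi_l}\le J^*$.

### C. Proof of Statements (ii) and (iii)

Apply Lemma 4 to the nondecreasing functions
$$x\mapsto W^*(\min\{b+x,B\},p)-W^*(b,p),\qquad h\mapsto U^*(b,h)-U^*(b,0).$$
By (5), the first is at most $\Lambda\lceil\min\{x,B\}/c\rceil$. By (2), the second is at most $r(e_M,h)$. Hence $\hat TJ^*\ge J^*-\mu$.

Let $x_l=\|J^*-J_l\|$. Then $\hat TJ_l\ge\hat TJ^*-\gamma x_l\ge J^*-\mu-\gamma x_l$. The accuracy of $\Pi$ and statement (i) give
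$$x_{l+1}\le\gamma x_l+\mu+\zeta.$$
Since $x_0\le L_1/(1-\gamma)$, statement (ii) follows. Statement (iii) follows from (i) and (ii). ■

## Appendix C
## Proof of Theorem 3

### A. A Family of Instances

Let $E_H=6$ with probability $q$ and $H=h$ with probability $s$, each being $0$ otherwise. Here $q,s\in[1/4,3/4]$, and $h>0$ is chosen below. Since $(\rho+1)c=8$, we have $\tau_E=2/q\le8$. Put $r_1=\log_2(1+h)$ and $r_4=\log_2(1+4h)$.

We start from belief $1$, which then never changes. Action 10 is no better than action 00. Before the next refill, a slot starting with $0$, $1$, or $2$ units permits no transmission, and these levels share a value $j_0$. Levels $3$ and $4$ permit just one transmission, with $e=1$, and share a value $j_1$. With $F=W^*(6,1)$, we have $J^*(6,1)=\gamma F$ and
$$\begin{aligned}
j_0&=\gamma[qF+(1-q)j_0],\\
j_1&=\gamma\big[qF+(1-q)\max\{j_1,\gamma(sr_1+j_0)\}\big],\\
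F&=\gamma\big[s\max\{r_4+j_0,\ r_1+j_1\}+(1-s)j_1\big].
\end{aligned}$$

Let $d=j_1-j_0\ge0$, $g=(1-\gamma)j_0$, and $D=r_1+d-r_4$. Then $D$ is the advantage of $e=1$ over $e=4$ at the transmitting state $(4,h)$. The equations above give
$$g=\frac{\gamma^2q}{1+\gamma q}(sr_1+d+sD^-),\qquad d=\gamma(1-q)(\gamma sr_1-g)^+.\tag{21}$$
Eliminating $g$ yields $d=(d_0-\omega D^-)^+$, where
$$d_0(q,s)=\frac{\gamma^2(1-q)sr_1}{1+\gamma q+\gamma^3q(1-q)},\qquad \omega=\frac{\gamma^3q(1-q)s}{1+\gamma q+\gamma^3q(1-q)}<1.\tag{22}$$

Let $d_*=d_0(1/2,1/2)=\gamma^2r_1/(4+2\gamma+\gamma^3)$, which lies in $[r_1/28,r_1/4]$. The ratio $r_4/r_1$ is continuous in $h$, with limits $4$ at $0$ and $1$ at $\infty$. We may therefore choose $h$ so that $r_4-r_1=d_*$. This $h$ lies in a compact subset of $(0,\infty)$ that does not depend on $\gamma$. Thus $r_1$, $r_4$, and $d_*$ lie between positive absolute constants, and $D=d-d_*$.

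### B. Reduction to a Test

Let $n=\min\{n_E,n_H\}$ and $\theta=\frac14\min\{1,\sqrt{\ln(1/(4\delta))/n}\}$. Define two instances, labeled $\pm$, by
$$(q,s)=(\tfrac12\mp\theta,\tfrac12)\ \text{ if } n=n_E,\qquad (q,s)=(\tfrac12,\tfrac12\pm\theta)\ \text{ otherwise}.$$
The denominator in (22) is nondecreasing in $q$. In instance $-$, we thus have $d_0\le(1-2\theta)d_*$, so $D\le-2\theta d_*$. In instance $+$, we have $d_0\ge(1+2\theta)d_*$, so $D\ge2\theta d_*-\omega D^-$. Since $\omega<1$, this forces $D\ge2\theta d_*$.

Say that $\pi$ *errs* if its action at $(4,h)$ is $e=1$ in instance $-$, or is not $e=1$ in instance $+$. An erring action is suboptimal by at least $2\theta d_*$. This includes $e=0$, which is worse than $e=1$ by $r_1$.

The Kullback–Leibler divergence between the two sample laws is
$$\mathrm{KL}=2n\theta\ln\frac{1+2\theta}{1-2\theta}\le16n\theta^2\le\ln\frac1{4\delta}.$$
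By the Bretagnolle–Huber inequality [17], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge2\delta$. Hence, in one of the two instances, the learned policy errs with probability at least $\delta$.

### C. Loss of an Erring Policy

Suppose that $\pi$ errs, and let $x=\min_{b\in\{0,\dots,6\}}(J^*-J^\pi)(b,1)\ge0$. At every transmitting after-state with an integer battery level, $J^*-J^\pi\ge\gamma x$. At level $4$, this difference is at least $\gamma x+2\gamma s\theta d_*$.

In any slot, a refill occurs with probability $q$. The policy then either probes and reaches level $4$, or takes an action that is suboptimal by at least $(1-\gamma)F$. Therefore
$$x\ge\gamma^2x+\gamma q\min\{(1-\gamma)F,\ 2\gamma s\theta d_*\}.$$
By (21), $(1-\gamma)F\ge g\ge r_1/128$. Thus $x$ is at least an absolute constant times $\theta/(1-\gamma)$. Since $\ln(1/(4\delta))\ge\frac12\ln(1/\delta)$ for $\delta\le1/16$, the theorem follows. ■

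## Appendix D
## Proof of Corollary 2

Fix a stationary policy together with its belief updates. Let $\alpha_i$ and $\tilde\alpha_i$ be its values, defined as in Appendix A, when the channel follows $p_{ij}$ and $\tilde p_{ij}$, respectively. Given the current channel state, the two systems behave identically within a slot. They differ only in the law of the next channel state. Hence
$$\max_i\|\alpha_i-\tilde\alpha_i\|\le\Delta\min\{\|\alpha_1-\alpha_0\|,\|\tilde\alpha_1-\tilde\alpha_0\|\}+\gamma\max_i\|\alpha_i-\tilde\alpha_i\|.\tag{23}$$

Let $\tilde J^*$ be the optimal value of the estimated model. Apply (23) and Lemma 3 to an optimal policy of the true model. This gives
$$\tilde J^*(b,p)\ge J^*(b,p)-\frac{190\rho L_1\Delta}{\kappa(1-\gamma)}.$$
The estimated chain has $\tilde\kappa\ge\kappa-2\Delta\ge\kappa/2$. Lemma 3, applied to $\pi$ in the estimated model, gives $\|\tilde\alpha_1-\tilde\alpha_0\|\le380\rho L_1/\kappa+4\epsilon$. By (23), the true value of $\pi$ is at least
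$$\tilde J^*(b,p)-\epsilon-\frac{\Delta}{1-\gamma}\Big(\frac{380\rho L_1}{\kappa}+4\epsilon\Big).$$
Combining the two bounds proves the corollary. ■
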